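# From static to switching: exact learning-rate limits of overlapped decentralized Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Adam (DAdam) hides communication by gossiping the previous model while each worker keeps its own momentum. It has been analyzed on a fixed topology but is deployed on time-varying ones. This paper asks how much of its learning-rate range survives the switching, and answers exactly for quadratic losses with a frozen second moment. On a fixed topology, the admissible product of learning rate and curvature grows like $1/(1-\beta_1)$. On one-peer exponential graphs, we show that it grows only like $(4\pi)^{2/3}(1-\beta_1)^{-1/3}$. Over all averaging schedules, it has a closed form that stays **below 8 for every $\beta_1$**, and a round-robin tournament is a worst case. We then prove that the accumulation technique of AccumAdam, designed to reduce variance, removes this ceiling: for every even window, its threshold over all schedules is exactly $1/(1-\beta_1)$.

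## 1 Introduction

Momentum widens the range of usable learning rates. With its second moment frozen, Adam is stable on a quadratic as long as the learning rate times the preconditioned curvature is below $2(1+\beta_1)/(1-\beta_1)$. Cohen et al. [2] observed that full-batch training settles at this threshold and that large-batch training comes close to it.

Wang, Zhang, Wu and Johansson [1] make Adam efficient on multi-node clusters through three choices. Workers gossip the model from the previous iteration, so that communication overlaps with computation. Momentum is never communicated. The topology changes in every iteration, to limit traffic between nodes. Their convergence theorem for DAdam uses a fixed mixing matrix, and their accumulated variant, AccumAdam, is left without analysis.

One might expect the switching to be harmless, for two reasons: (1) averaging never increases the disagreement between workers, and (2) when all workers have the same loss, each would converge without communicating at all. Nevertheless, the three choices together can cause a resonance. Our contributions are as follows.

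1. We determine the exact worst-case growth rate, over all averaging schedules, of any time-invariant linear local optimizer that gossips one variable.
2. We compute the stability threshold of DAdam over all schedules, and its sharp asymptotics on one-peer exponential graphs. We also show that the resonance persists when the second moment adapts.
3. We give two remedies with exact thresholds. Accumulation removes the ceiling and keeps the overlap. Gossiping a fraction $1/(1+\beta_1)$ of the new step gives up the overlap and recovers the entire All-Reduce range.

### 1.1 Related Work

**Learning rates in decentralized training.** Yuan, Ling and Yin [3] established the step-size bound $(1+\lambda_N)/L$ for decentralized gradient descent on a fixed graph. Guarantees with momentum on time-varying graphs cover general smooth losses, but give only sufficient conditions. For example, the analysis of a decentralized momentum method on one-peer exponential graphs in [4] requires, in our normalization, a learning rate of order $(1-\beta_1)/L$ or less. We know of no earlier exact threshold for local momentum under switching.

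**Instability caused by switching.** The closest work is by Sundararajan, Van Scoy and Lessard [5]. They bound worst-case rates by semidefinite programming and show that switching can destabilize the NIDS algorithm. They allow nonlinear gradients and directed graphs, but each graph must be connected, which excludes one-peer schedules, and their evidence of tightness is numerical. We treat quadratics and prove tightness with undirected pairwise averaging. Dvinskikh et al. [6] give a resonance example for a momentum recurrence with a periodically modulated coefficient, in a study of accelerated gossip. In our setting, the loss is fixed and the gossip is not accelerated.

**Borrowed techniques.** The frozen model is from [2]. The upper bound in Theorem 3.1 is the classical circle criterion [7], and the constraint used for Theorem 4.4 is the corresponding sector inequality. Our lower bound uses the old observation that a sequence of rotating projections drags a vector along with it [8]. Applying a damping step in the middle of a position update is familiar from splitting integrators [9].

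## 2 Important aspects of local momentum on time-varying topologies

Throughout, $\beta=\beta_1\in(0,1)$ and $\delta=1-\beta$. We omit the bias corrections, which tend to one. With $g_i^{(t)}=\nabla F_i(x_i^{(t-1)})$, DAdam on worker $i$ reads

$$
\begin{aligned}
m_i^{(t)}&=\beta m_i^{(t-1)}+\delta g_i^{(t)},\qquad v_i^{(t)}=\beta_2v_i^{(t-1)}+(1-\beta_2)[g_i^{(t)}]^2,\\
x_i^{(t)}&=\sum_jw_{ij}^{(t)}x_j^{(t-1)}-\alpha\,\frac{m_i^{(t)}}{\sqrt{v_i^{(t)}}+\epsilon}.
\end{aligned}\tag{1}
$$

### 2.1 Freezing the second moment

**Assumption 1.** $F_i(x)=\frac12x^\top H_ix$ with $H_i\succ0$, and the denominator in (1) is replaced by a fixed matrix $P\succ0$ common to all workers.

With $P=I$, this is decentralized momentum gradient descent. With $P=\epsilon I$, it is the first-order part of (1) at the minimizer. The matrices $H_i$ need not be equal or commute.

We call the eigenvalues $a$ of the matrices $\alpha P^{-1/2}H_iP^{-1/2}$ the *normalized curvatures*, and write $c=\delta a$. Replace $x_i$ by $P^{1/2}x_i$, put $q_i=\alpha P^{-1/2}m_i$, and stack the $N$ workers. DAdam becomes

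$$
q^{(t)}=\beta q^{(t-1)}+Kx^{(t-1)},\qquad x^{(t)}=W^{(t)}x^{(t-1)}-q^{(t)},\tag{2}
$$

where $K$ is symmetric with eigenvalues $c$.

AccumAdam refreshes its buffer once per window of $s$ iterations. For $t\in I_k=\{(k-1)s+1,\dots,ks\}$, it becomes

$$
x^{(t)}=W^{(t)}x^{(t-1)}-Kx^{(t-1)}-\beta\hat q^{(k-1)},\qquad
\hat q^{(k)}=\beta\hat q^{(k-1)}+\frac1s\sum_{t\in I_k}Kx^{(t-1)}.\tag{3}
$$

For $s=1$, this is (2).

### 2.2 Switching the communication topology

**Assumption 2.** Every $W^{(t)}$ is symmetric, doubly stochastic and positive semidefinite.

We call such a sequence a *schedule*. Uniform averaging within disjoint groups satisfies the assumption. This covers all four topologies in [1]:

- **Complete.** All workers average.
- **One-peer ring.** The two perfect matchings of an even cycle alternate.
- **One-peer exponential.** As drawn in [1], $N=2^n$, and iteration $t$ pairs workers whose labels differ only in bit $t\bmod n$.
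- **Alternating Exponential Ring (AER).** The workers in each of four nodes average. In addition, the node pairs $(3,4),(1,2),(1,3),(2,4)$ take turns averaging jointly.

We also use the **round robin**: in iteration $t+1$, worker $j$ averages with worker $t-j\bmod N$. Every pair meets once in $N$ iterations.

A method is *stable* if all its solutions decay exponentially. It *diverges at $a$* if the scalar problem in which every worker has normalized curvature $a$ has an exponentially growing solution. Its *threshold* is the largest $\bar a$ such that it is stable on every schedule whenever all normalized curvatures lie in $(0,\bar a)$.

Starting in consensus does not prevent divergence of (2) under independent, nondegenerate gradient noise. The noise of the first two iterations reaches every state with $x^{(2)}+q^{(2)}\in\operatorname{range}W^{(2)}$, and every solution passes through such a state.

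### 2.3 Resonating with local momentum

For a fixed topology and a common curvature, an eigenvalue $\lambda\in[0,1]$ of $W$ gives the characteristic polynomial

$$
(z-\lambda)(z-\beta)+cz.\tag{4}
$$

Its roots lie in the open unit disc exactly when $c<(1+\lambda)(1+\beta)$. Thus every fixed topology is stable for $a<(1+\beta)/\delta$, and All-Reduce is stable for $a<2(1+\beta)/\delta$.

To see why switching is different, take $\beta=1$ and one disagreement mode. Without gossip, (2) conserves the energy

$$
c\big(x^{(t-1)}-q^{(t)}/2\big)^2+(1-c/4)\big(q^{(t)}\big)^2 .
$$

Averaging replaces $x^{(t-1)}$ by zero. This *raises* the energy whenever $x^{(t-1)}$ lies between $0$ and $q^{(t)}$. A schedule that keeps averaging at this phase can overcome the damping $\delta$.

## 3 Worst-case rate model and design insight

Consider any real linear local optimizer that gossips one variable,

$$
\xi_i^{(t)}=A\xi_i^{(t-1)}+B\sum_jw_{ij}^{(t)}\,C\xi_j^{(t-1)},\tag{5}
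$$

where $B$ is a column and $C$ is a row. Let $\rho$ denote the spectral radius, and define

$$
\mathbb D=\{\lambda\in\mathbb C:|\lambda-\tfrac12|\le\tfrac12\},\qquad
\rho_*=\max_{\lambda\in\mathbb D}\rho(A+\lambda BC).
$$

**Theorem 3.1.** *Under Assumption 2, the following hold for (5).*

*(a) For every $r>\rho_*$ there is $M$ such that $\|\xi^{(t)}\|\le Mr^t\|\xi^{(0)}\|$ for all $N$ and all schedules.*

*(b) For every $0<r<\rho_*$ and all sufficiently large $N$, the round robin has a solution with $\limsup_t\|\xi^{(t)}\|^{1/t}>r$.*

The proof is in Appendix A.2. Although each mixing matrix has its spectrum in $[0,1]$, an optimizer that is to be safe under switching must be designed for the whole disc $\mathbb D$. The boundary of this disc is the limiting spectrum of a *directed* ring with weights $1/2$.

## 4 Decentralized Adam and stability

Assumptions 1 and 2 hold in this section, except that Proposition 4.3 does not freeze the second moment.

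**Theorem 4.1.** *The threshold of DAdam (2) is*

$$
a_*(\beta)=\begin{cases}\dfrac{1+\beta}{1-\beta},&\beta\le\frac13,\\[3mm]
\left(\dfrac{\sqrt2+\sqrt{\beta(3-\beta)}}{2-\beta}\right)^{2},&\beta\ge\frac13.\end{cases}
$$

*For every $a>a_*(\beta)$, DAdam diverges on the round robin for all sufficiently large $N$. The function $a_*$ increases to $8$ as $\beta\to1$.*

The proof is in Appendix A.3. Switching costs nothing for $\beta\le1/3$. At $\beta=0.9$, the threshold is about $6.43$, compared with $19$ on the complete topology and $38$ for All-Reduce.

The ceiling also rules out acceleration. If the workers share a preconditioned Hessian of condition number $\kappa$, any tuning that is stable on all schedules has a convergence factor of at least $1-32/\kappa$.

Fast mixing does not prevent the resonance. The one-peer exponential graph computes the exact average in $n$ rounds, yet its limit is of smaller order than the static one. Let $a_{\exp}(\beta)$ be the infimum of the common curvatures $a>0$ at which (2) fails to be stable on this graph for some $n$.

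**Theorem 4.2.** *As $\beta\to1$,*

$$
a_{\exp}(\beta)=(1+o(1))\,(4\pi)^{2/3}(1-\beta)^{-1/3}.
$$

The proof, in Appendix A.4, shows that a mode averaged once every $k$ iterations is multiplied each time by $h_k=h_k(a)$, where

$$
h_0=1,\qquad h_1=\beta-c,\qquad h_{k+1}=(1+\beta-c)h_k-\beta h_{k-1}.\tag{6}
$$

These multipliers also produce orbits of the nonlinear algorithm.

**Proposition 4.3.** *Let $F_i(x)=x^2/2$, let $a_0>0$ be a simple root of $h_n(a)=-1$, and let $\epsilon<\alpha/a_0$. For all $\beta_2<1$ sufficiently close to $1$, the adaptive iteration (1) on the one-peer exponential graph with $2^n$ workers has a periodic orbit. As $\beta_2\to1$, its step sizes $\alpha/(\sqrt{v_i^{(t)}}+\epsilon)$ tend to $a_0$, and the time-averaged loss of every worker tends to $\frac12(\alpha/a_0-\epsilon)^2$.*

Next, we show that accumulating just two gradients removes the ceiling.

**Theorem 4.4.** *For every even $s\ge2$ and every $\beta\in(0,1)$, the threshold of AccumAdam (3) is exactly $1/(1-\beta)$. For $a>1/(1-\beta)$, it diverges on each of the complete, one-peer ring, one-peer exponential and AER topologies.*

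Thus no schedule gives AccumAdam a smaller range than the complete topology does. Since (3) is not time-invariant, Theorem 3.1 does not apply. Appendix A.5 instead constructs a Lyapunov function that decreases over every window.

Finally, we consider sending a fraction $\gamma\in[0,1]$ of the new step. The model update in (2) becomes

$$
x^{(t)}=W^{(t)}\big(x^{(t-1)}-\gamma q^{(t)}\big)-(1-\gamma)q^{(t)}.\tag{7}
$$

Here $\gamma=0$ is the overlapped update, and $\gamma=1$ is adapt-then-combine.

**Theorem 4.5.** *For fixed $\gamma\ne\frac12$, the threshold of (7) tends to $8/(1-2\gamma)^2$ as $\beta\to1$. For $\gamma=1/(1+\beta)$, it equals the All-Reduce threshold $2(1+\beta)/(1-\beta)$.*

The proof is in Appendix A.3. Adapt-then-combine therefore has the same limiting threshold of 8, while a suitable intermediate ordering loses nothing.

## 5 Numerical examples

Table 1 evaluates our formulas for 16 workers and $\beta=0.974$, a setting used for DAdam in [1]. The calculations are in Appendix A.6. They are not training experiments.

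| Topology | Behavior in the frozen model |
|---|---|
| All-Reduce | stable up to $a\approx151.8$ |
| Complete | stable up to $a\approx75.9$ |
| One-peer ring | diverges at $a=39$ |
| AER | diverges at $a=19$ |
| One-peer exponential | diverges at $a=17$ |
| Round robin | diverges at $a=8$ |
| Every schedule | stable up to $a_*\approx7.55$ |

*Table 1: Each matrix in the four divergent schedules is stable up to $a\approx75.9$ when used alone.*

The worst case is nearly reached with 16 workers. AccumAdam, with the setting $\beta=0.9$ and $s=4$ of [1], has threshold $10$. Its benefit is a guarantee that holds for all schedules and grows without bound as $\beta\to1$. On a particular topology, such as the complete one, DAdam can have the larger range.

## 6 Conclusions

Local momentum and time-varying gossip interact in a way that an analysis on fixed graphs cannot detect. The stable range of DAdam has order $(1-\beta)^{-1}$ on fixed graphs, $(1-\beta)^{-1/3}$ on one-peer exponential graphs, and $1$ on round robins. Accumulation over an even window restores the order $(1-\beta)^{-1}$ on every schedule, without extra communication or loss of overlap.

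## Appendix A: Stability analysis

### A.1 Preliminaries

To prove stability with general Hessians, we use an orthonormal eigenbasis of $K$. Each coordinate then has its own scalar $c$. The mixing matrices remain symmetric with $0\preceq W^{(t)}\preceq I$, and the stability proofs over all schedules use nothing else about them.

We write $\mathrm i$ for the imaginary unit. Note that $\lambda\in\mathbb D$ if and only if $|\lambda|^2\le\operatorname{Re}\lambda$.

### A.2 Proof of Theorem 3.1: the worst-case rate

**Upper bound.** Put $A_0=A+\frac12BC$, so that $\rho(A_0)<r$. Let $u_i^{(t)}=C\xi_i^{(t)}$ and $e^{(t)}=(W^{(t+1)}-\frac12I)u^{(t)}$. Then

$$
\xi_i^{(t+1)}=A_0\xi_i^{(t)}+Be_i^{(t)},\qquad\|e^{(t)}\|\le\tfrac12\|u^{(t)}\|.\tag{8}
$$

With $G(z)=C(zI-A_0)^{-1}B$, we have

$$
\det(zI-A-\lambda BC)=\det(zI-A_0)\,\big(1-(\lambda-\tfrac12)G(z)\big).
$$

The left side is nonzero for $|z|=r$ and all $\lambda\in\mathbb D$. Hence $G_0:=\max_{|z|=r}|G(z)|<2$.

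Write $\|u\|_T^2=\sum_{t\le T}r^{-2t}\|u^{(t)}\|^2$. Causality and Parseval's identity give

$$
\|u\|_T\le M_1\|\xi^{(0)}\|+G_0\|e\|_T\le M_1\|\xi^{(0)}\|+\tfrac12G_0\|u\|_T,
$$

where $M_1$ depends only on $A_0$, $C$ and $r$. It follows that $\|e^{(t)}\|\le M_1(2-G_0)^{-1}r^t\|\xi^{(0)}\|$. Substituting into (8) and using $\rho(A_0)<r$ proves (a).

The same proof applies when each coordinate has its own triple $(A,B,C)$ from a compact family on which $\rho_*<r$: take the maxima of the constants over the family. By A.1, this covers unequal Hessians.

**Lower bound.** If $\rho(A+BC)>r$, a solution in which all workers agree suffices. Assume therefore that $\rho(A+BC)\le r$.

Since $BC$ has rank at most one,

$$
\det(zI-A-\lambda BC)=\chi_0(z)-\lambda\chi_1(z),\qquad \deg\chi_1<\deg\chi_0 .
$$

By our assumption, $\chi_0$ and $\chi_1$ have no common zero in $|z|>r$. Since $r<\rho_*$, the rational function $\Lambda=\chi_0/\chi_1$ takes a value in $\mathbb D$ there. Also $\Lambda(\infty)=\infty$. By the open mapping theorem,

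$$
\Omega=\{z:|z|>r,\ \Lambda(z)\in\operatorname{int}\mathbb D\}
$$

is nonempty, open and bounded. For all large $N$, it contains a point with argument $\theta=\pi k/N$, where $k$ is an integer and $N\nmid2k$.

Move outward from this point along its ray until first leaving $\Omega$. This gives $z=|z|e^{\mathrm i\theta}$ with $|z|>r$ and $\lambda:=\Lambda(z)\in\partial\mathbb D$. Write $\lambda=e^{\mathrm i\psi}\cos\psi$.

Let $\xi$ be an eigenvector of $A+\lambda BC$ for $z$. Then $C\xi\ne0$, since otherwise $z$ would be an eigenvalue of $A+BC$. Normalize $C\xi=e^{-\mathrm i\psi}$, and define

$$
\xi_j^{(t)}=\operatorname{Re}\big(z^te^{-2\mathrm i\theta j}\xi\big),\qquad j\in\mathbb Z/N\mathbb Z.
$$

In iteration $t+1$, worker $j$ sends $|z|^t\cos(\varphi-\psi)$, where $\varphi=\theta(t-2j)$. Its partner $t-j$ sends $|z|^t\cos(-\varphi-\psi)$. Their average is

$$
|z|^t\cos\varphi\cos\psi=\operatorname{Re}\big(z^te^{-2\mathrm i\theta j}\lambda C\xi\big).
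$$

Hence (5) holds exactly. Since $N\nmid2k$, we have $\sum_j(C\xi_j^{(t)})^2=N|z|^{2t}/2$, which proves (b). ∎

### A.3 Proofs of Theorems 4.1 and 4.5: DAdam on all schedules

#### A.3.1 Algorithm update under analysis

Put $b=\beta-(1-\gamma)c$, $\ell=1-\gamma c$ and $\nu=1+(1-\gamma)(1+\beta)$. In the state $(x,q)$, update (7) has the form (5) with

$$
A+\lambda BC=\begin{pmatrix}\lambda\ell-(1-\gamma)c&-\beta(\lambda\gamma+1-\gamma)\\c&\beta\end{pmatrix}.
$$

Its characteristic polynomial is

$$
z(z-b)-\lambda(\ell z-\beta).\tag{9}
$$

#### A.3.2 Technical lemmas

**Lemma 1** (stability reduces to the sign of a quadratic). *Let*

$$
Q(u)=2\beta u^2-(\nu c-\delta^2)u+c\big(\delta+(1-\gamma)c\big).
$$

*If $|b|<1$ and $Q>0$ on $[0,2]$, then $\rho_*<1$. If $|b|>1$, or if $Q(u)<0$ for some $u\in[0,2]$, then $\rho_*>1$.*

*Proof.* For $z=e^{\mathrm i\theta}$ and $u=1-\cos\theta$, expansion gives

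$$
\begin{aligned}
|z-b|^2-\operatorname{Re}\big[z(z-b)\overline{(\ell z-\beta)}\big]
&=1+b^2+b\ell-(2b+\ell+b\beta)\cos\theta+\beta\cos2\theta\\&=Q(u).
\end{aligned}
$$

If $z$ is a root of (9), the left side equals $|\ell z-\beta|^2(|\lambda|^2-\operatorname{Re}\lambda)$. Thus $Q>0$ excludes roots on the unit circle for every $\lambda\in\mathbb D$. At $\lambda=0$, the roots are $0$ and $b$. The first claim follows because $\mathbb D$ is connected, and the case $|b|>1$ is immediate.

If $Q(u)<0$, then $\ell z\ne\beta$ and $z(z-b)/(\ell z-\beta)\in\operatorname{int}\mathbb D$. This remains true when $z$ is moved slightly outward, so $\rho_*>1$. ∎

**Lemma 2** (the sign changes at most once). *The minimum of $Q$ over $u\ge0$ has the sign of $-g(a)$, where*

$$
g(a)=\nu a-\delta-\sqrt{8\beta a\,(1+(1-\gamma)a)}.
$$

*The function $g$ has at most one positive zero. It is negative before this zero and positive after it, and negative throughout if there is none.*

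*Proof.* Substitute $c=\delta a$. Since $Q(0)>0$, the first claim is the discriminant test. The geometric mean of two nonnegative affine functions is concave, so $g$ is convex. Together with $g(0)<0$, this gives the rest. ∎

#### A.3.3 Main proof of Theorem 4.1

Let $\gamma=0$, so that $\nu=2+\beta$. As $a\to\infty$, we have $g(a)/a\to(\sqrt2-\sqrt\beta)^2>0$. Hence $g$ has a positive zero $a_+$. Multiplying $g$ by its conjugate expression gives

$$
(2-\beta)^2a^2-2(2+3\beta-\beta^2)a+\delta^2,
$$

whose roots are $(\sqrt2\pm\sqrt{\beta(3-\beta)})^2/(2-\beta)^2$. Both factors are positive beyond $a_+$, so $a_+$ is the larger root.

If $c>1+\beta$, then $b<-1$ and $\rho_*>1$. For $c\le1+\beta$, we use

$$
Q(2)=(1+\beta-c)(2+2\beta-c).
$$

*Case $\beta\ge1/3$.* The vertex of $Q$ is at most $(1+5\beta)/(4\beta)\le2$. Hence the minimum in Lemma 2 is also the minimum over $[0,2]$. At $c=1+\beta$ we have $Q(2)=0$, so $a_+\le(1+\beta)/\delta$. Lemma 1 now gives $\rho_*<1$ for $a<a_+$ and $\rho_*>1$ for $a>a_+$.

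*Case $\beta<1/3$.* For $c<1+\beta$, both $Q(0)$ and $Q(2)$ are positive. Suppose that $Q$ fails to be positive on $[0,2]$ for such a $c$. Then both its roots lie in $(0,2)$. As $c$ increases to $1+\beta$, they remain real by Lemma 2 and cannot cross $0$ or $2$. At $c=1+\beta$, however, their product is $(1+\beta)/\beta>4$, a contradiction. Thus $\rho_*<1$ for all $c<1+\beta$.

In both cases, Theorem 3.1 gives the threshold and the divergence on round robins. The two branches of $a_*$ are increasing, agree at $1/3$, and end at the value $8$.

For the claim about acceleration, consider (4) with $\lambda=1$ and the smallest curvature $a\le8/\kappa$. If $\delta\le4a$, some root has modulus at least $\sqrt\beta\ge1-4a$. Otherwise, the polynomial at $z=1-2a$ is at most $a(4a-\delta)<0$, so it has a root above $1-2a$. ∎

#### A.3.4 Main proof of Theorem 4.5

Fix $\gamma\neq1/2$ and $a>0$. As $\beta\to1$,

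$$
g(a)\to(3-2\gamma)a-\sqrt{8a(1+(1-\gamma)a)},
$$

which has the sign of $(1-2\gamma)^2a-8$. If the limit is negative, then for $\beta$ near $1$ we have $g<0$ and $|b|<1$ at every curvature in $(0,a]$. If it is positive, then for $\beta$ near $1$ the quadratic $Q$ is negative at its vertex $\delta(\nu a-\delta)/(4\beta)\in(0,2)$. Lemma 1 and Theorem 3.1 give the limit of the threshold.

Now let $\gamma=1/(1+\beta)$. Then $b=\beta\ell$, and $|\ell|<1$ for $0<c<2(1+\beta)$. On the unit circle,

$$
|z-\beta\ell|^2-|\ell z-\beta|^2=(1-\beta^2)(1-\ell^2)>0.
$$

By Rouché's theorem, both roots of (9) lie inside the circle for all $|\lambda|\le1$, so $\rho_*<1$. No larger threshold is possible, since workers that agree follow the All-Reduce recursion. ∎

### A.4 Proofs of Theorem 4.2 and Proposition 4.3: one-peer exponential graphs

#### A.4.1 Technical lemma

**Lemma 3** (multipliers between averaging steps). *Iteration (2) is stable for every $n$ if $|h_k|<1$ for all $k\ge1$. It diverges with $2^n$ workers if $|h_n|>1$.*

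*Proof.* For $S\subseteq\{0,\dots,n-1\}$, let $e_S(j)$ be $-1$ raised to the sum of the bits of $j$ indexed by $S$. These vectors form an orthogonal basis. The matrix $W^{(t)}$ annihilates $e_S$ if $t\bmod n\in S$, and fixes it otherwise.

Just after an annihilating step, the coefficients of $e_S$ satisfy $x=-q$. Normalize $q_0=1$. Then $q_1=\beta-c$, and until the next annihilating step,

$$
q_{k+1}-q_k=\beta(q_k-q_{k-1})+c(x_k-x_{k-1})=\beta(q_k-q_{k-1})-cq_k .
$$

This is (6). If the next annihilation comes after $k$ iterations, the state is therefore multiplied by $h_k$.

Over one period, a nonempty $S$ gives the product of $h_k$ over its cyclic gaps, and a singleton gives $h_n$. The mode $S=\emptyset$ is stable by (4), because $|h_1|<1$ implies $c<1+\beta$. ∎

#### A.4.2 Main proof of Theorem 4.2

Theorem 4.1 gives stability for $c\le\delta$. Fix $\Gamma>0$ and consider $\delta\le c\le\Gamma\delta^{2/3}$. All estimates below are uniform on this range as $\delta\to0$.

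Since $c>(1-\sqrt\beta)^2$, we can define $\theta,\varphi\in(0,\pi/2)$ by

$$
1+\beta-c=2\sqrt\beta\cos\theta,\qquad\sin\varphi=\frac{c+\delta}{2\sqrt c}.
$$

Then $\sqrt\beta\sin\theta=\sqrt c\cos\varphi$, so $\varphi=o(1)$ and $\theta=(1+o(1))\sqrt c$. The solution of (6) is

$$
h_k=\beta^{k/2}\,\frac{\cos(k\theta+\varphi)}{\cos\varphi}.
$$

If $0<k\theta\le\pi-2\varphi$, then $|h_k|\le\beta^{k/2}<1$.

For all $k$, we have $h_k^2\le e^{E(k)}$, where $E(k)=k\ln\beta-\ln\cos^2\varphi$ is decreasing. Equality holds when $k\theta=\pi-\varphi$. Since $\sin^2\varphi=c/4+O(\delta)$, every real $k$ with $\pi-2\varphi\le k\theta\le\pi-\varphi$ satisfies

$$
E(k)=\frac{\delta}{\sqrt c}\left(\frac{c^{3/2}}{4\delta}-\pi+o(1)\right).\tag{10}
$$

If $\Gamma<(4\pi)^{2/3}$, then (10) is negative for small $\delta$. Hence $|h_k|<1$ for all $k\ge1$.

If $\Gamma>\Gamma'>(4\pi)^{2/3}$, let $c$ range over $[\Gamma'\delta^{2/3},\Gamma\delta^{2/3}]$. The continuous function $(\pi-\varphi)/\theta$ changes by order $\delta^{-1/3}$ on this interval, so it takes an integer value $n$. At that point, $h_n^2=e^{E(n)}>1$ by (10). Lemma 3 and $a=c/\delta$ complete the proof. ∎

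#### A.4.3 Proof of Proposition 4.3

States of the form $x_i=e_{\{0\}}(i)\,x$, $m_i=e_{\{0\}}(i)\,m$, $v_i=v$ are invariant under (1). On these states, gossip annihilates $x$ when $n\mid t$ and fixes it otherwise.

Treat the step sizes $\eta=(\eta_1,\dots,\eta_n)$ as unknowns. Run the $(x,m)$ recursion with these step sizes from $m_0=1$, $x_0=-\eta_n$. The iterates are polynomials in $\eta$, and $m_n(a,\dots,a)=h_n(a)$. If $m_n=-1$, the state changes sign every $n$ iterations.

After scaling this solution by $R>0$, the periodic second moment is $v_t=R^2V_t$, where

$$
V_t(\eta,\beta_2)=\sum_{j=0}^{n-1}\beta_2^j\,x_{(t-1-j)\bmod n}^2\Big/\sum_{j=0}^{n-1}\beta_2^j .
$$

We therefore obtain a periodic orbit of (1) from any solution of

$$
m_n(\eta)=-1,\qquad\alpha/\eta_t=R\sqrt{V_t(\eta,\beta_2)}+\epsilon\quad(1\le t\le n).
$$

At $\beta_2=1$, the function $V_t=V>0$ is independent of $t$. A solution is then $\eta_t=a_0$, $R=(\alpha/a_0-\epsilon)/\sqrt V$.

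Consider a null vector of the Jacobian in $(\eta,R)$ at this solution. The last $n$ equations force all its $\eta$-components to be equal. The first equation forces them to vanish, since $h_n'(a_0)\ne0$. Its $R$-component then vanishes too. The implicit function theorem gives solutions for $\beta_2$ near $1$, and continuity gives the stated limits. ∎

### A.5 Proof of Theorem 4.4: decentralized accumulated Adam

#### A.5.1 Algorithm update under analysis

Fix one window and one coordinate with $0<c<1$. Denote its iterates by $x_0,\dots,x_s$, its old buffer by $p$, and its new buffer by $q$. Let $y_j$ be its value after gossip. Then

$$
X=\frac1s\sum_jx_j,\qquad q=\beta p+cX,\qquad y_j=x_{j+1}+cx_j+\beta p,\tag{11}
$$

where sums run over $0\le j<s$. Set $\mu=2(1-c)/(3-c)$. We will use

$$
0<\mu<1-c,\qquad\mu(1+c)\le\frac34,\qquad\frac{\mu^2}{4(1-c)}\le\frac19.\tag{12}
$$

The last two inequalities reduce to $8c^2-3c+1\ge0$ and $c^2+3c\ge0$. Define

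$$
V_c(x,q)=\frac12x^2+\mu xq+\frac{s-\mu(\delta+c)}{2c}\,q^2 .
$$

This form is positive definite, because $s-\mu(\delta+c)\ge5/4>c\mu^2$.

#### A.5.2 Technical lemma

**Lemma 4** (dissipation over an even window). *There is a positive definite quadratic form $\mathcal R_c$ in $(p,x_0,\dots,x_{s-1})$ such that all real numbers satisfying (11) obey*

$$
S:=\sum_jy_j(y_j-x_j)\ \ge\ V_c(x_s,q)-V_c(x_0,p)+\mathcal R_c .
$$

*Proof.* Introduce

$$
e_j=x_j-X,\quad d_j=q+ce_j,\quad w_j=x_{j+1}-x_j+2d_j,\quad f_j=e_j-(-1)^jq,\quad D=q-p.
$$

Since $y_j=x_{j+1}+d_j$, we have

$$
y_j(y_j-x_j)=\tfrac12(x_{j+1}^2-x_j^2)+\tfrac12w_j^2+x_jd_j-d_j^2 .
$$

Summing and using $\sum_je_j=0$ gives

$$
S=\tfrac12(x_s^2-x_0^2)+\tfrac12\sum_jw_j^2+c(1-c)\sum_je_j^2+sqX-sq^2.\tag{13}
$$

For even $j$, we have $w_j=2q+c(e_j+e_{j+1})-(1-c)(e_j-e_{j+1})$. Because $s$ is even,

$$
\sum_jw_j=x_s-x_0+2sq,\qquad\sum_{j\text{ even}}w_j=sq-(1-c)\sum_j(-1)^je_j.\tag{14}
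$$

Let $\omega_j=\mu+2c$ for even $j$ and $\omega_j=\mu$ for odd $j$. Apply $\frac12w_j^2\ge\omega_jqw_j-\frac12\omega_j^2q^2$ in (13). Then use (14) and

$$
\sum_je_j^2-2q\sum_j(-1)^je_j=\sum_jf_j^2-sq^2 .
$$

The result is

$$
S\ge\tfrac12(x_s^2-x_0^2)+\mu q(x_s-x_0)+sqX+c(1-c)\sum_jf_j^2+s\sigma q^2,\tag{15}
$$

where

$$
\sigma=-1+2\mu+2c-\frac{\mu^2+(\mu+2c)^2}{4}-c(1-c)=\frac{\mu(1-c-\mu)}2>0 .
$$

The last equality uses $1-c=\mu(3-c)/2$.

Since $x_0=X+q+f_0$,

$$
q(x_s-x_0)=(x_sq-x_0p)-XD-qD-f_0D .
$$

Using $cX=\beta D+\delta q$ and $q^2+p^2\ge D^2/2$, we obtain

$$
\begin{aligned}
qD&=\tfrac12(q^2-p^2)+\tfrac12D^2,\\
cXD&=\tfrac\delta2(q^2-p^2)+\tfrac{1+\beta}2D^2,\\
cXq&=\tfrac12(q^2-p^2)+\tfrac\beta2D^2+\tfrac\delta2(q^2+p^2)\ \ge\ \tfrac12(q^2-p^2)+\tfrac{1+\beta}4D^2 .
\end{aligned}
$$

Moreover, $c(1-c)f_0^2-\mu f_0D\ge-\mu^2D^2/(4c(1-c))$. Substituting these relations into (15) gives

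$$
\begin{aligned}
S\ge{}&V_c(x_s,q)-V_c(x_0,p)+s\sigma q^2+c(1-c)\sum_{j\ge1}f_j^2\\
&+\frac{D^2}c\left[\frac{1+\beta}2\Big(\frac s2-\mu\Big)-\frac{c\mu}2-\frac{\mu^2}{4(1-c)}\right].
\end{aligned}
$$

By (12) and $s\ge2$, the bracket is at least $\frac12-\frac38-\frac19=\frac1{72}$. We may therefore take

$$
\mathcal R_c=s\sigma q^2+c(1-c)\sum_{j\ge1}f_j^2+\frac{D^2}{72c}.
$$

If $\mathcal R_c=0$, then $q=p=0$, so $X=0$ and $x_j=f_j=0$ for $1\le j<s$. Since $X=0$, also $x_0=0$. Hence $\mathcal R_c$ is positive definite. ∎

#### A.5.3 Main proof of Theorem 4.4

Suppose that all normalized curvatures are below $1/\delta$, so that every $c$ lies in $(0,1)$. Sum Lemma 4 over the coordinates. The left side becomes

$$
\sum_{t\in I_k}(x^{(t-1)})^\top\big((W^{(t)})^2-W^{(t)}\big)x^{(t-1)}\le0 .
$$

By positive definiteness, $\mathcal R_c\ge\varepsilon V_c(x_0,p)$ for some $\varepsilon\in(0,1)$, uniformly for $c$ in a compact subset of $(0,1)$. Hence the sum of the $V_c$ contracts by $1-\varepsilon$ in every window, for every $N$ and every schedule. The iterates within a window are bounded by a constant times its initial state. This proves stability.

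For the converse, each of the four topologies has a nonzero vector annihilated by all its matrices. For the complete topology and AER, take a vector that sums to zero within each node. For the ring, take alternating signs. For the exponential graph, take $e_{\{0,\dots,n-1\}}$.

Along this vector, $x_{j+1}=-cx_j-\beta p$. With $\Sigma=(1-c^s)/(1+c)$, the window map $(x_0,p)\mapsto(x_s,q)$ is

$$
T=\begin{pmatrix}c^s&-\beta\Sigma\\[1mm] \dfrac{c\Sigma}s&\beta-\dfrac{\beta c(s-\Sigma)}{s(1+c)}\end{pmatrix},\qquad\det(I-T)=\Sigma\,(\delta+c).
$$

For $c>1$, this determinant is negative, so $T$ has a real eigenvalue greater than one. ∎

### A.6 Calculations for Table 1

Here $N=16$ and $\beta=0.974$. Decimal values are rounded, and no theorem depends on them.

**One-peer ring.** One matching fixes the repeated pattern $(1,1,-1,-1)$ and the other annihilates it. Its multiplier is $h_2(39)=-1.0124$.

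**One-peer exponential.** With $\tau=1+\beta-c$, we have $h_4=\tau^4-\tau^3-3\beta\tau^2+2\beta\tau+\beta^2$. Thus $h_4(16)\approx-0.9988$ and $h_4(17)\approx-1.0121$. The derivative does not vanish between these points, so Proposition 4.3 applies with $a_0\in(16,17)$.

**AER.** Restrict to vectors that are constant within nodes and have zero mean. Swapping nodes 1 and 4 exchanges the two halves of the period. The period map is therefore the square of the map consisting of the first two iterations followed by this swap. At $a=19$, the latter has characteristic polynomial

$$
\zeta^2\big(\zeta^4+0.2636\zeta^3+1.1329\zeta^2+0.2378\zeta+0.1141\big),
$$

which has a pair of roots with $|\zeta|^2\approx1.013$.

**Round robin.** For $a=8$ and $\theta=3\pi/16$, we have $Q(1-\cos\theta)\approx-1.4\times10^{-4}$. The construction in A.2 applies with $k=3$.

## Appendix B: Discussion and Limitation

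The thresholds are exact for quadratic losses with a common frozen preconditioner. They do not conflict with the convergence theorem in [1], which assumes bounded gradients and a fixed topology. For an adaptive second moment, Proposition 4.3 proves that resonant orbits exist, but not that they attract other trajectories. Whether neural network training settles at these lower thresholds remains an experimental question.

When all Hessians are equal, the averaged model in (2) follows the All-Reduce recursion. Below the All-Reduce threshold, what diverges is then the consensus error, and with it the mean loss of the local models.

Theorem 4.4 covers even windows, including the values $s=2,4,8$ used in [1]. We do not determine the threshold for odd $s\ge3$.
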